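# THE LARGEST-DISPLACEMENT ALGORITHM FOR ACCRETIVE OPERATORS WITHOUT UNIFORM CONVEXITY: TWO OPERATORS VERSUS THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuyen and Trang proposed a steepest-descent method for common zeros of $N$ $m$-accretive operators which applies, at each step, the relaxed resolvent that moves the current point farthest. They proved strong convergence in uniformly convex spaces with a uniformly Gâteaux differentiable norm. We show that the convexity needed by this rule depends on $N$. For $N=2$ and bounded resolvent parameters, uniform convexity can be replaced by reflexivity and strict convexity. For $N=3$ it cannot: if $X$ is any Banach space that is not uniformly convex, the method can diverge in $\ell_2(X)$, even with constant relaxation and resolvent parameters. For uniformly smooth $X$ and bounded resolvent parameters, it follows that the method always converges in $\ell_2(X)$ for two operators exactly when $X$ is strictly convex, and for three exactly when $X$ is uniformly convex.

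**Keywords.** Accretive operator; Common zero; Remotest operator control; Strict convexity; Uniform convexity.

**2020 Mathematics Subject Classification.** 47H06, 47H09, 47J25, 46B20.

## 1. INTRODUCTION

Let $E$ be a real smooth Banach space with normalized duality mapping $j$. Let $A_1,\dots,A_N$ be $m$-accretive operators on $E$ with $S=\bigcap_i A_i^{-1}0\ne\emptyset$. Throughout, $F:E\to E$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, where $\delta,\lambda\in(0,1)$ and $\delta+\lambda>1$. Problem $\mathrm{VI}^*(F,S)$ asks for $p\in S$ such that
$$\langle F(p),j(q-p)\rangle\ge0\quad\forall q\in S. \tag{1.1}$$

Building on Yamada's hybrid steepest-descent method [19] and on work of Ceng, Ansari and Yao [6] for one operator, Tuyen and Trang [18] gave two algorithms for (1.1). The cyclic one applies all $N$ relaxed resolvents in turn before each descent step. The parallel one keeps only the candidate with the largest displacement.

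**Algorithm 1.1.** Given $x_0\in E$, put $J_{i,n}=(I+r_n^iA_i)^{-1}$ and
$$
\begin{aligned}
&y_n^i=(1-\beta_n^i)x_n+\beta_n^iJ_{i,n}x_n,\quad i=1,\dots,N,\\
&i_n\in\operatorname{argmax}_i\|y_n^i-x_n\|,\qquad y_n=y_n^{i_n},\\
&x_{n+1}=(I-\lambda_nF)(y_n).
\end{aligned}
$$

We use the following conditions:

- (C1) $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;
- (C2) $0<\alpha\le\beta_n^i\le\bar\alpha<1$ and $r_n^i\ge r>0$ for all $i,n$;
- (C3) $r_n^i\le\bar r<\infty$ for all $i,n$.

**Theorem 1.1.** [18, Theorem 3.3] *If $E$ is uniformly convex with a uniformly Gâteaux differentiable norm and (C1), (C2) hold, then Algorithm 1.1 converges strongly to the solution of (1.1).*

For a fixed averaged mapping, no uniform convexity is needed. Suzuki [16], combined with Reich [15], gives the following.

**Theorem 1.2.** *Let $E$ be uniformly smooth, $T:E\to E$ nonexpansive with a fixed point, $u\in E$ and $b\in(0,1)$. Under (C1), the iteration $x_{n+1}=\lambda_nu+(1-\lambda_n)((1-b)x_n+bTx_n)$ converges strongly to a fixed point of $T$.*

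In strictly convex, uniformly smooth spaces this covers the cyclic algorithm with $F(x)=x-u$ and constant $\beta_n^i,r_n^i$; see Section 5. It does not cover Algorithm 1.1, whose step can depend discontinuously on $x_n$. Aoyama and Toyoda [1] treat varying mappings without assuming uniform convexity, but they require a strongly nonexpansive sequence, and for resolvents they obtain this property from uniform convexity. The recent studies [4, 7] of remotest controls are set in Hilbert spaces.

We ask whether the largest-displacement rule really needs uniform convexity. The answer changes between two and three operators.

- Under (C1)–(C3), Algorithm 1.1 with $N=2$ converges in every reflexive, strictly convex space with a uniformly Gâteaux differentiable norm (Theorem 3.1).
- If $X$ is not uniformly convex, there is a problem in $\ell_2(X)$ with three operators and constant $\beta_n^i,r_n^i$ on which the algorithm, started at the solution, diverges for every $\{\lambda_n\}$ satisfying (C1) (Theorem 3.2, our main result).

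In Section 4 we deduce characterizations of strict and uniform convexity. In Section 5 we exhibit a locally uniformly convex, uniformly smooth space, arbitrarily close to a Hilbert space, and a problem in it which the cyclic algorithm solves and the parallel one does not.

## 2. PRELIMINARIES

An operator $A$ on a Banach space $E$ is accretive if $\|x-x'\|\le\|x-x'+\mu(a-a')\|$ whenever $a\in Ax$, $a'\in Ax'$ and $\mu>0$. It is $m$-accretive if, moreover, every $I+\mu A$ is onto. In that case $J_\mu=(I+\mu A)^{-1}$ is nonexpansive, $\mathrm{Fix}(J_\mu)=A^{-1}0$, and $\mu\mapsto J_\mu x$ is continuous on $(0,\infty)$. If $T:E\to E$ is nonexpansive, then $I-T$ is $m$-accretive. Accretivity with the parameter $\mu\nu/(\mu+\nu)$ gives the standard inequality (cf. [12])
$$(\mu+\nu)\|J_\mu x-J_\nu x'\|\le\nu\|x-J_\nu x'\|+\mu\|J_\mu x-x'\|. \tag{2.1}$$

The assumptions on $F$ mean that, for all $x,y$ and some value $j(x-y)$ of the duality mapping,
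$$\delta\|x-y\|^2\le\langle Fx-Fy,j(x-y)\rangle\le\|x-y\|^2-\lambda\|x-y-(Fx-Fy)\|^2.$$
They hold for $F(x)=x-u$. We put $\tau=1-\sqrt{(1-\delta)/\lambda}\in(0,1)$.

The norm is uniformly Gâteaux differentiable if, for each $y$, we have $\|x+ty\|=1+t\langle y,j(x)\rangle+o(t)$ uniformly over unit vectors $x$. By $\ell_2(X)$ we denote the space of square-summable sequences in $X$.

**Lemma 2.1.** *Let $E$ be reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. Then $I-tF$ is $(1-t\tau)$-Lipschitz for $t\in(0,1]$, and (1.1) has a unique solution.*

These are results of [6], restated in [18, Lemma 2.2 and Proposition 1.1]. The second is applied to $N^{-1}\sum_i(I+A_i)^{-1}$, whose fixed point set is $S$ by [5, Lemma 3].

The next lemma is a familiar form of Šmulian's criterion.

**Lemma 2.2.** *Let the norm of $E$ be uniformly Gâteaux differentiable. If $\|u_k\|=1$, $\|f_k\|\le1$ and $\langle u_k,f_k\rangle\to1$, then $f_k-j(u_k)\to0$ weak\*.*

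*Proof.* For $y\in E$ and $t>0$ we have $t\langle y,f_k\rangle\le\|u_k+ty\|-\langle u_k,f_k\rangle$. Hence $\limsup_k\langle y,f_k-j(u_k)\rangle\le o(t)/t$. Let $t\to0$, and apply the result to $\pm y$. □

**Lemma 2.3.** *If $X$ is not uniformly convex, there is $c\in(0,1]$ with the following property. For every $\varepsilon>0$ there are $a,b$ in the unit ball of $X$ and $f\in X^*$ with $\|f\|=1$, $\|a-b\|\ge c$ and $f(a)=f(b)\ge1-\varepsilon$.*

*Proof.* For some $c\in(0,1]$ and every $\varepsilon\in(0,c)$ there are unit vectors with $\|a-b\|\ge2c$ and $\|a+b\|>2-\varepsilon$. A norming functional $f$ of $a+b$ satisfies, say, $f(a)\ge f(b)>1-\varepsilon$. Replacing $a$ by $(f(b)/f(a))a$ moves it by less than $\varepsilon$. □

We also need a substitute for Ishikawa's asymptotic regularity theorem [11] that allows the resolvent parameter to vary. Reading Mann iterations through random walks is an idea of Baillon and Bruck [2] and of Cominetti, Soto and Vaisman [8].

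**Lemma 2.4.** *Let $\{\xi_k\}_{k\le0}$ and $\{\zeta_k\}_{k\le0}$ be bounded sequences in a normed space. Let $b_k\in[\alpha,\bar\alpha]\subset(0,1)$ and $r_k\in[r,\bar r]\subset(0,\infty)$. Suppose that $\xi_{k+1}=(1-b_k)\xi_k+b_k\zeta_k$ for $k<0$, and that*
$$(r_k+r_l)\|\zeta_k-\zeta_l\|\le r_l\|\xi_k-\zeta_l\|+r_k\|\zeta_k-\xi_l\|\quad\forall k,l\le0. \tag{2.2}$$
*Then $\xi_k=\zeta_k$ for every $k$.*

*Proof.* By boundedness, $\xi_k=\sum_{m<k}\pi_{km}\zeta_m$, where the weights $\pi_{km}=b_m\prod_{m<i<k}(1-b_i)$ sum to $1$. Put $\Delta(k,l)=\|\zeta_k-\zeta_l\|$. It suffices to show that $\Delta=0$. From (2.2),
$$\frac1{r_k}\sum_m\pi_{km}\big(\Delta(m,l)-\Delta(k,l)\big)+\frac1{r_l}\sum_m\pi_{lm}\big(\Delta(k,m)-\Delta(k,l)\big)\ge0.$$

Consider the Markov chain that waits at $k$ for an exponential time of mean $r_k$ and then jumps to $m$ with probability $\pi_{km}$. Let $Z_t,Z'_t$ be independent copies started at $k\ne l$. The jump rates are bounded, so the last inequality makes $\Delta(Z_t,Z_t')$ a bounded submartingale. If the chains meet almost surely, optional stopping gives $\Delta(k,l)\le0$.

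Each chain visits the sites $m$ below its starting point independently, with probabilities $b_m$. Consider the difference between the times at which the two chains first fall below $-M$. For large $M$ it equals a random variable not depending on $M$, plus
$$\sum_{-M\le m<\min(k,l)}r_m(B_mW_m-B'_mW'_m).$$
Here $B_m,B_m'$ are Bernoulli variables with mean $b_m$, the variables $W_m,W_m'$ are standard exponential, and all are independent. The summands are symmetric, with variances bounded below and third absolute moments bounded above. By the central limit theorem and Kolmogorov's zero–one law, these sums almost surely have upper limit $+\infty$ and lower limit $-\infty$.

Thus both $Z_t<Z_t'$ and $Z_t>Z'_t$ occur at arbitrarily large times. Almost surely the chains never jump simultaneously, so infinitely often the higher chain jumps to or below the site $m$ of the other. Given the past and the occurrence of such a jump, it lands exactly at $m$ with probability $b_m\ge\alpha$. Hence the chains meet almost surely. □

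## 3. MAIN RESULTS

### 3.1. Convergence for two operators

We prove a statement for any $N$ whose extra hypothesis is automatic when $N=2$. The proof adapts the asymptotic-centre method of Takahashi and Ueda [17], and its choice of times is in the spirit of Maingé [14].

**Theorem 3.1.** *Let $E$ be reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. Assume (C1)–(C3), and assume that*
$$A_i^{-1}0\cap A_{i'}^{-1}0=S\quad\text{whenever } i\ne i'. \tag{3.1}$$
*Then every sequence generated by Algorithm 1.1 converges strongly to the solution $p$ of (1.1).*

*Proof.* Put $a_n=\|x_n-p\|$ and $g_n=j(x_n-p)/a_n$, with $g_n=0$ if $a_n=0$. Put $c_n=-\langle Fp,g_n\rangle$. We have $\|y_n-p\|\le a_n$ and
$$x_{n+1}-p=(I-\lambda_nF)y_n-(I-\lambda_nF)p-\lambda_nFp.$$
Pairing with $g_{n+1}$ and using Lemma 2.1, we get
$$a_{n+1}\le(1-\tau\lambda_n)a_n+\lambda_nc_{n+1}. \tag{3.2}$$
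Since $|c_n|\le\|Fp\|$, the sequence $\{x_n\}$ is bounded, and so $x_{n+1}-y_n\to0$. Suppose that $a_n\not\to0$.

**Step 1.** *There are $a>0$ and $n_l\to\infty$ such that $c_{n_l}\ge\tau a/2$ and $a_{n_l+k}\to a$ for each $k\ge0$.*

If $a_n\to a>0$, then (3.2) and $\sum\lambda_n=\infty$ force $c_n\ge\tau a/2$ infinitely often.

Otherwise, choose $\liminf a_n<a<a'<\limsup a_n$. There are arbitrarily large $m<m'$ with $a_m\le a$, $a_{m'}>a'$, and $a_n>a$ for $m<n\le m'$. Since $a_{n+1}-a_n\le\lambda_n\|Fp\|\to0$, along these pairs $m'-m\to\infty$ and $a_{m+1+k}\to a$ for each $k\ge0$. By (3.2), $c_{m+1}>\tau a$. We take the numbers $m+1$ as the $n_l$.

**Step 2.** Passing to a subsequence, assume that $g_{n_l}\rightharpoonup g$. Then
$$\langle Fp,g\rangle<0. \tag{3.3}$$
Write $\beta_n=\beta_n^{i_n}\le\bar\alpha$. We have
$$a_{n+1}\le(1-\beta_n)\langle x_n-p,g_{n+1}\rangle+\beta_na_n+o(1).$$
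Along $n=n_l+k$ this gives $\langle x_n-p,g_{n+1}\rangle\to a$, and hence $g_{n+1}-g_n\rightharpoonup0$ by Lemma 2.2. Therefore $g_{n_l+k}\rightharpoonup g$ for every $k\ge0$.

The free ultrafilters $\omega$ on $\mathbb N$ form a compact space, on which $\omega\mapsto\lim_\omega t_n$ is continuous for every bounded real sequence $\{t_n\}$. For $k\in\mathbb Z$, define $\omega+k$ by $\lim_{\omega+k}t_n=\lim_\omega t_{n+k}$. Let
$$\Omega=\Big\{\omega:\ \lim_{\omega+k}a_n=a\ \text{ and }\ \text{weak-}\lim_{\omega+k}g_n=g\ \text{ for all }k\in\mathbb Z\Big\}.$$
This set is compact and invariant under all shifts. It is nonempty: if the free ultrafilter $\omega_0$ contains $\{n_l\}$, then every cluster point of $\{\omega_0+m\}_{m\ge0}$ lies in $\Omega$.

**Step 3.** For $\omega\in\Omega$, let $h_\omega(y)=\lim_\omega\|x_n-y\|$, a continuous convex function. Choose a unit vector $d$ with $\langle d,g\rangle=\|g\|$. Convexity and uniform Gâteaux differentiability give
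$$h_\omega(p+y)\ge a-\langle y,g\rangle,\qquad h_\omega(p+td)\le a-t\|g\|+t\eta(t), \tag{3.4}$$
where $\eta$ does not depend on $\omega$ and $\eta(t)\to0$ as $t\downarrow0$.

Fix $t>0$ with $2\eta(2t)<\|g\|$. Let $B$ be the closed ball of radius $t$ about $p$, and let $\mu(\omega)=\min_Bh_\omega$. By (3.4),
$$h_\omega(p+2td)<a-t\|g\|\le\mu(\omega).$$
Hence no minimizer over $B$ is interior. By strict convexity there is exactly one minimizer $q_\omega$, and (3.4) yields
$$\|q_\omega-p\|=t,\qquad\langle q_\omega-p,g\rangle\ge t\|g\|-t\eta(t). \tag{3.5}$$

**Step 4.** *Some $q_\omega$ belongs to $S$.*

Let $i(\omega)$, $\beta(\omega)$ and $r(\omega)$ be the $\omega$-limits of $i_n$, $\beta_n$ and $r_n^{i_n}$. Put
$$J^\omega=(I+r(\omega)A_{i(\omega)})^{-1},\qquad U^\omega=(1-\beta(\omega))I+\beta(\omega)J^\omega.$$
Then $U^\omega B\subset B$. Since $x_{n+1}-y_n\to0$, nonexpansiveness gives $h_{\omega+1}(U^\omega y)\le h_\omega(y)$. Thus $\mu(\omega+1)\le\mu(\omega)$.

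The function $\mu$ is an infimum of continuous functions, so it attains its maximum on $\Omega$ at some $\omega^*$. Consequently $\mu(\omega^*+k)=\mu(\omega^*)$ for all $k\le0$. For $\omega=\omega^*+k$ with $k<0$, uniqueness of the minimizer gives $U^\omega q_\omega=q_{\omega+1}$. This point lies on the boundary of $B$ and is a proper convex combination of $q_\omega,J^\omega q_\omega\in B$. By strict convexity, $J^\omega q_\omega=q_\omega=q_{\omega+1}$. So $q=q_{\omega^*}$ equals $q_{\omega^*+k}$ and is a zero of $A_{i(\omega^*+k)}$ for every $k<0$.

*Case 1. The indices $i(\omega^*+k)$, $k<0$, are not all equal.* Then $q\in S$ by (3.1).

*Case 2. They all equal $i$.* Put $\omega=\omega^*-1$. In the ultrapower of $E$ along $\omega$, consider $\xi_k=(x_{n+k})_n$ and $\zeta_k=(J_{i,n+k}x_{n+k})_n$ for $k\le0$. By (2.1), Lemma 2.4 applies with $b_k=\beta(\omega+k)$ and $r_k=r(\omega+k)$. Hence $\lim_\omega\|y_n-x_n\|=0$.

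The selection rule gives $\alpha\|x_n-J_{i',n}x_n\|\le\|y_n-x_n\|$ for every $i'$. So the resolvent $J'$ of $A_{i'}$ with parameter $\lim_\omega r_n^{i'}$ satisfies $h_\omega(J'q)\le h_\omega(q)$. Since $J'q\in B$, we get $J'q=q$. Again $q\in S$.

**Step 5.** For every small $t$ we have found $q_t\in S$ satisfying (3.5). By Lemma 2.2, $j(q_t-p)/t\rightharpoonup g/\|g\|$ as $t\downarrow0$. Now (1.1) gives $\langle Fp,g\rangle\ge0$, contrary to (3.3). □

### 3.2. Divergence for three operators

**Theorem 3.2.** *Let $X$ be a Banach space that is not uniformly convex, let $E=\ell_2(X)$, and let $\beta\in(0,1)$. There are unit vectors $u\in E$, $u^*\in E^*$ and nonexpansive mappings $T_1,T_2,T_3:E\to E$, whose only common fixed point is $0$, with the following property.*

*Run Algorithm 1.1 with $A_i=I-T_i$, $F(x)=x-u$, $\beta_n^i=\beta$ and $r_n^i=1$, starting from any nonnegative multiple of $u$. Then, for every $\{\lambda_n\}\subset(0,1)$ and every way of breaking ties,*
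$$\langle x_n,u^*\rangle\ge\frac16\Big(1-\prod_{m<n}(1-\lambda_m)\Big)\quad\forall n. \tag{3.6}$$
*In particular, under (C1), $\{x_n\}$ does not converge strongly and has no weak cluster point in $S=\{0\}$.*

Informally, only $A_3$ can remove the component that the descent step adds along $u$, and it does so by passing that component to a second coordinate. From there $A_1$ and $A_2$ carry it, almost without loss, into ever flatter parts of the space. They pull towards opposite ends of nearly flat segments, so their displacements stay large and keep $A_3$ from being selected.

The transport is supplied by the next lemma. Its mapping is of Genel–Lindenstrauss type [10], and the Gaussian curve in the proof is the one used by Bauschke and Tung [3]. Let $H=\ell_2$ with basis $e_0,e_1,\dots$, and write $Q\xi=\xi-\xi_0e_0$.

**Lemma 3.1.** *Let $\beta\in(0,1)$ and $0<v\le1/34$. There are a positively homogeneous nonexpansive mapping $R:H\to H$ and numbers $\varepsilon_l\in(0,1)$, $l\ge1$, such that:*

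(a) *$I-R$ is $2v$-Lipschitz, and $(R(te_0))_0\ne t$ for every real $t\neq0$.*

(b) *Let $D=\operatorname{diag}(1,\delta_1,\delta_2,\dots)$ with $1-\varepsilon_l\le\delta_l\le1$, and let $G=(1-\beta)I+\beta(2I-DR)^{-1}$. If $\xi_0>0$, $k\ge0$ and $\|Q\xi\|,\|QG^k\xi\|\le\rho$, then*
$$\xi_0-(G^k\xi)_0\le33\rho^2/\xi_0+136v\rho. \tag{3.7}$$

*Proof.* For $t\ge0$ put
$$\gamma(t)=e^{-t^2/2}\sum_{l\ge0}\frac{t^l}{\sqrt{l!}}e_l,\qquad h(t)=ve^{-t},\qquad\varphi(t)=\|Q\gamma(t)\|=\sqrt{1-e^{-t^2}}.$$
Then $\langle\gamma(t),\gamma(t')\rangle=e^{-(t-t')^2/2}$. Hence $\|\gamma\|=\|\gamma'\|=1$ and $\|\gamma''\|=\sqrt3$, so
$$\|\gamma(t')-\gamma(t)-(t'-t)\gamma'(t)\|\le(t'-t)^2. \tag{3.8}$$

Since $t\mapsto t+h(t)$ is $1$-Lipschitz, the mapping $a\gamma(t)\mapsto a\gamma(t+h(t))$ is nonexpansive on the cone $\{a\gamma(t):a,t\ge0\}$. By Kirszbraun's theorem it has a nonexpansive extension $R_1:H\to H$. Define $R_2\xi$ as the weak average of the bounded function $\theta\mapsto e^{-\theta}R_1(e^\theta\xi)$ with respect to a translation-invariant mean on $\mathbb R$. Then $R_2$ is nonexpansive and positively homogeneous, and it agrees with $R_1$ on the cone. Set
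$$R\xi=(1-v)\xi+vR_2(\xi^+),$$
where $\xi^+$ is the coordinatewise positive part. Then $I-R$ is $2v$-Lipschitz, $(Re_0)_0=1-v+ve^{-v^2/2}<1$ and $R(-e_0)=-(1-v)e_0$. This proves (a).

The mappings $(2I-DR)^{-1}$ and $G$ are nonexpansive and positively homogeneous. Fix $t$ and write $h=h(t)$, $t^*=t+vh$ and $h^*=h(t^*)$, so that $0\le h-h^*\le vh^2$. Applying (3.8) at $t^*$, we get
$$\|2\gamma(t^*)-R\gamma(t^*)-\gamma(t)\|=\|\gamma(t^*)-\gamma(t)-v(\gamma(t^*+h^*)-\gamma(t^*))\|\le3vh^2.$$
Therefore
$$\|(2I-DR)^{-1}\gamma(t)-\gamma(t^*)\|\le3vh^2+\|(I-D)R\gamma(t^*)\|.$$
By (3.8), $(1-\beta)\gamma(t)+\beta\gamma(t^*)$ is within $\beta vh^2$ of $\gamma(t+\beta vh)$. Thus
$$\|G\gamma(t)-\gamma(t+\beta vh)\|\le4\beta vh^2+\|(I-D)R\gamma(t^*)\|. \tag{3.9}$$

Let $t_0=0$ and $t_{m+1}=t_m+\beta vh(t_m)$. Since $1-e^{-t}\le\min(t,1)\le2\varphi(t)$,
$$\sum_{m<k}\beta vh(t_m)^2=\sum_{m<k}h(t_m)(t_{m+1}-t_m)\le2\int_0^{t_k}h(t)\,dt\le4v\varphi(t_k). \tag{3.10}$$
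In particular, $\sum_me^{-2t_m}<\infty$. Each coordinate of $\gamma(t)$ is $O(e^{-2t})$, and $R\gamma(t_m^*)$ is a convex combination of two points $\gamma(t)$ with $t\ge t_m$. Hence $M_l=\sum_m|(R\gamma(t_m^*))_l|$ is finite for each $l$. Choose the $\varepsilon_l$ so that $\sum_{l\ge1}\varepsilon_lM_l\le v\varphi(t_1)$. Summing (3.9) and using (3.10), we obtain
$$\|G^ke_0-\gamma(t_k)\|\le17v\varphi(t_k)\quad\forall k\ge0. \tag{3.11}$$

To prove (3.7), we may assume by homogeneity that $\xi_0=1$. Put $g=G^ke_0$. Then $\|G^k\xi-g\|\le\rho$, so $\|Qg\|\le2\rho$. As $17v\le1/2$, (3.11) gives $\varphi(t_k)\le4\rho$, and then
$$1-g_0\le\varphi(t_k)^2+17v\varphi(t_k)\le16\rho^2+68v\rho.$$
Finally, comparison with the orbit of $2e_0$ gives
$$2g_0-(G^k\xi)_0\le\|2e_0-\xi\|\le1+\rho^2/2.$$
Hence $1-(G^k\xi)_0\le2(1-g_0)+\rho^2/2\le33\rho^2+136v\rho$. □

*Proof of Theorem 3.2.* Let $Y=\mathbb R\oplus_2\mathbb R\oplus_2\ell_2(X)$. Applying a norm-one projection of rank one in each of the first two coordinates of $E$, we identify $Y$ with the range of a norm-one projection $P$ on $E$. If $T$ is nonexpansive on $Y$, then $TP$ is nonexpansive on $E$ and has the same fixed points, and the resolvents of $I-T$ and $I-TP$ agree on $Y$. It therefore suffices to work in $Y$.

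Write $x=(s,w,z)$ for points of $Y$, and put
$$u=(1,0,0),\qquad u'=(0,1,0),\qquad\langle x,u^*\rangle=s,\qquad\sigma=(s-w)/2.$$

**Step 1. The operators.** Take $c$ from Lemma 2.3, and set
$$K=\frac{17}c,\qquad\kappa=\frac{\beta}{1320K^2},\qquad v=\frac\kappa{32}.$$
Note that $\kappa\le c/24$ and $K\kappa\le1/2$. Take $R$ and $\varepsilon_l$ from Lemma 3.1. For $l\ge1$, choose $a_l^1,a_l^2$ in the unit ball of $X$ and $f_l$ of norm one such that
$$\|a_l^1-a_l^2\|\ge c,\qquad\delta_l:=f_l(a_l^1)=f_l(a_l^2)\ge1-\varepsilon_l.$$
Let $D$ and $G$ be as in Lemma 3.1(b). Define linear maps $\Phi:Y\to H$ and $\Psi_1,\Psi_2:H\to Y$ by
$$\Phi x=(w,f_1(z_1),f_2(z_2),\dots),\qquad\Psi_i\xi=\big(0,\xi_0,(\xi_la_l^i)_{l\ge1}\big).$$
They have norm at most one, and $\Phi\Psi_1=\Phi\Psi_2=D$. Put
$$T_ix=su+\Psi_iR\Phi x\quad(i=1,2),$$
$$T_3x=x-\frac{\kappa\sigma}{1-\kappa}(u-u')-\frac{2\kappa}{1-2\kappa}(0,0,z).$$
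All three mappings are positively homogeneous and nonexpansive. For $T_3$, note that it multiplies the three $\ell_2$-summands $\mathbb R(u+u')$, $\mathbb R(u-u')$ and $\ell_2(X)$ by numbers in $[0,1]$. Its fixed point set is $\mathbb R(u+u')$. By Lemma 3.1(a), the only point of this line fixed by $T_1$ is $0$. Thus $S=\{0\}$.

**Step 2. The resolvents.** Put $J_i=(2I-T_i)^{-1}$, $U_i=(1-\beta)I+\beta J_i$ and $d_i(x)=\|x-J_ix\|$. These are positively homogeneous, and the algorithm selects an index maximizing $d_i(x_n)$. With $\theta=1-2\beta\kappa$, direct calculation gives
$$U_3x=(s-\beta\kappa\sigma,\ w+\beta\kappa\sigma,\ \theta z),\qquad d_3(x)=\kappa\sqrt{2\sigma^2+4\|z\|^2}. \tag{3.12}$$

Let $i\in\{1,2\}$. Then $U_i$ preserves $s$ and fixes $su$, so it does not increase $\|(w,z)\|$. From $\Phi T_i=DR\Phi$ we get
$$\Phi J_i=(2I-DR)^{-1}\Phi,\qquad\Phi U_i=G\Phi. \tag{3.13}$$
Hence $2(x-J_ix)=x-su-\Psi_i\zeta$, where $\zeta=R(2I-DR)^{-1}\Phi x$ does not depend on $i$. With $M=\max(d_1(x),d_2(x))$, it follows that $c\|Q\zeta\|\le4M$ and $\|z\|\le2M+\|Q\zeta\|$. Therefore
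$$\max(d_1(x),d_2(x))\ge c\|z\|/6. \tag{3.14}$$

Next, let $q=au+bu'$ with $a,b\in\mathbb R$. For any $y$,
$$A_i(y+q)-A_iy=\Psi_i\big[(I-R)(\Phi y+be_0)-(I-R)\Phi y\big],$$
which has norm at most $2v|b|$. Taking $y=J_ix$ and using the nonexpansiveness of $J_i$, we get $\|J_i(x+q)-J_ix-q\|\le2v|b|$. Thus
$$d_i(x+au+bu')\le d_i(x)+2v|b|\quad(i=1,2). \tag{3.15}$$

**Step 3. Rescaling.** Put $P_n=\prod_{m<n}(1-\lambda_m)$, $\Lambda_n=P_n^{-1}-1$ and $\hat x_n=x_n/P_n$. By homogeneity, $i_n$ maximizes $d_i(\hat x_n)$, and
$$\hat x_{n+1}=U_{i_n}\hat x_n+(\Lambda_{n+1}-\Lambda_n)u,\qquad\Lambda_{n+1}>\Lambda_n.$$
From now on subscripts denote time: $\hat x_n=(s_n,w_n,z_n)$ and $\sigma_n=(s_n-w_n)/2$. Inequality (3.6) says that $s_n\ge\Lambda_n/6$.

The cone
$$\{x:s\ge\|(w,z)\|\}=\{x:s+w\ge0,\ \sigma\ge0,\ 2\sigma(s+w)\ge\|z\|^2\}$$
is invariant under $U_1$, $U_2$ and the addition of positive multiples of $u$. It is also invariant under $U_3$, which preserves $s+w$, multiplies $\sigma$ by $1-\beta\kappa$ and multiplies $z$ by $\theta$. Hence $s_n\ge|w_n|$ and $\sigma_n\ge0$ for all $n$.

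If $i_n=3$, then (3.12) and (3.14) give $c\|z_n\|/6\le\kappa(\sqrt2\sigma_n+2\|z_n\|)$. Since $\kappa\le c/24$,
$$i_n=3\quad\Longrightarrow\quad\|z_n\|\le K\kappa\sigma_n. \tag{3.16}$$

**Step 4. The end of a run of $A_3$.** *If $i_{m-1}=3$ and $i_m\in\{1,2\}$, then*
$$\|z_m\|\le K\kappa\sigma_m,\qquad\sigma_m\le w_m. \tag{3.17}$$

We have $z_m=\theta z_{m-1}$ and $\sigma_m\ge(1-\beta\kappa)\sigma_{m-1}$. Since $\theta\le(1-\beta\kappa)^2$, it follows that $\theta\sigma_{m-1}\le(1-\beta\kappa)\sigma_m$. With (3.16), this proves the first inequality, and so $d_3(\hat x_m)\le2\kappa\sigma_m$. Moreover,
$$d_3(\hat x_m)^2-\theta^2d_3(\hat x_{m-1})^2=2\kappa^2(\sigma_m^2-\theta^2\sigma_{m-1}^2)\ge2\beta\kappa^3\sigma_m^2.$$
Consequently
$$d_3(\hat x_m)-\theta d_3(\hat x_{m-1})\ge\beta\kappa^2\sigma_m/2. \tag{3.18}$$

On the other hand, $\hat x_m-\theta\hat x_{m-1}$ lies in the span of $u$ and $u'$, and
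$$|w_m-\theta w_{m-1}|=|2\beta\kappa w_m+\theta\beta\kappa\sigma_{m-1}|\le\beta\kappa(2|w_m|+\sigma_m).$$
The selection rule at times $m$ and $m-1$, together with (3.15), gives
$$d_3(\hat x_m)\le d_{i_m}(\hat x_m)\le\theta d_3(\hat x_{m-1})+2v\beta\kappa(2|w_m|+\sigma_m).$$
Comparing with (3.18) and using $v=\kappa/32$, we get $\sigma_m\le2|w_m|/7$. If $w_m$ were negative, then $s_m\ge|w_m|$ would give $\sigma_m\ge|w_m|$, a contradiction. This proves (3.17).

**Step 5. Between two runs of $A_3$.** *Suppose that $m<n$, $i_{m-1}=i_n=3$ and $i_m,\dots,i_{n-1}\in\{1,2\}$. Put $L=w_m-w_n$ and $\Delta=\Lambda_n-\Lambda_m=s_n-s_m$. Then*
$$2L\le\beta\kappa\sigma_n+\Delta/2. \tag{3.19}$$

We may assume $L>0$. Then $\sigma_n=\sigma_m+(\Delta+L)/2>\sigma_m$. By (3.16) and (3.17), both $\|z_m\|$ and $\|z_n\|$ are at most $\rho=K\kappa\sigma_n$. By (3.13) and $\Phi u=0$, we have $\Phi\hat x_n=G^{n-m}\Phi\hat x_m$.

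*Case 1. $w_m\ge\sigma_n/10$.* Lemma 3.1(b) gives
$$L\le(330K^2\kappa+136vK)\kappa\sigma_n\le\beta\kappa\sigma_n/2.$$

*Case 2. $w_m<\sigma_n/10$.* By (3.17), $|w_n|\le w_m+\|z_m\|\le2w_m$, so $L\le3w_m$. Hence
$$\sigma_n\le\tfrac52w_m+\tfrac12\Delta<\tfrac14\sigma_n+\tfrac12\Delta.$$
Thus $\sigma_n<2\Delta/3$, and $2L\le6w_m<2\Delta/5$. In both cases (3.19) holds.

**Step 6. Conclusion.** Put $V_n=s_n+2w_n-\Lambda_n/2$. If $i_n=3$, then $V_{n+1}\ge V_n+\beta\kappa\sigma_n$ by (3.12). In the situation of Step 5,
$$V_n-V_m=\Delta/2-2L\ge-\beta\kappa\sigma_n,$$
and so $V_{n+1}\ge V_m$. Hence $V$ is nondecreasing along the set $\mathcal M=\{m\ge1:i_{m-1}=3\}$.

Up to and including the first time at which index $3$ is selected, $\hat x_n=(s_0+\Lambda_n)u$, so $V_n\ge0$. Therefore $V_m\ge0$ for all $m\in\mathcal M$. Since $w_m\le s_m$, this gives $s_m\ge\Lambda_m/6$ on $\mathcal M$. The same inequality holds at time $0$, and a step with index $1$ or $2$ preserves it, because such a step leaves $s_n-\Lambda_n$ unchanged. This proves (3.6).

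Under (C1), $P_n\to0$, so $\liminf\langle x_n,u^*\rangle\ge1/6$ and $0$ is not a weak cluster point. If $x_n\to\bar x$ strongly, then $y_n-x_n\to0$. The selection rule would give $d_i(\bar x)=0$ for all $i$, that is, $\bar x=0$, which is impossible. □

## 4. APPLICATIONS

We say that a smooth Banach space has property $(P_N)$ if Algorithm 1.1 converges strongly to a solution of (1.1) for all $F,A_1,\dots,A_N$ as in Section 1, all parameters satisfying (C1)–(C3), all starting points and all ways of breaking ties.

**Theorem 4.1.** (i) *A reflexive Banach space with a uniformly Gâteaux differentiable norm has $(P_2)$ if and only if it is strictly convex.*

(ii) *Let $X$ be uniformly smooth. Then $\ell_2(X)$ has $(P_2)$ if and only if $X$ is strictly convex. For each $N\ge3$, it has $(P_N)$ if and only if $X$ is uniformly convex.*

*Proof.* (i) Sufficiency is Theorem 3.1. If the space is not strictly convex, there are unit vectors $a_1\ne a_2$ and a norm-one functional $f$ with $f(a_1)=f(a_2)=1$. The $m$-accretive operators $A_ix=x-f(x)a_i$ have $S=\{0\}$, and their resolvents preserve $f$. For $F(x)=x-a_1$ we get $f(x_{n+1})=\lambda_n+(1-\lambda_n)f(x_n)$. Hence $f(x_n)\to1$, and $(P_2)$ fails.

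(ii) Each of strict convexity, uniform convexity and uniform smoothness holds for $\ell_2(X)$ exactly when it holds for $X$; for the last two, use [9] and duality. The first assertion now follows from (i). In the second, sufficiency is Theorem 1.1. Necessity is Theorem 3.2, with $A_3$ repeated if $N>3$. □

**Remark 4.1.** The mappings $J_1,J_2,J_3$ in Theorem 3.2 are nonexpansive. So the same example shows that uniform convexity cannot be weakened to reflexivity and strict convexity in the fixed point version [18, Theorem 4.1, scheme (4.2)]. It also shows that hypothesis (3.1) cannot be dropped from Theorem 3.1. In the example, $A_1$ and $A_2$ both vanish on the line $\mathbb Ru$. For both statements, take $X$ as in Section 5.

**Remark 4.2.** Our proof of Theorem 3.1 uses (C3), which Theorem 1.1 does not require. Theorem 3.2 uses the structure of $\ell_2(X)$, and we do not claim that $(P_3)$ fails in every space that is not uniformly convex.

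## 5. AN EXAMPLE

**Example 5.1.** Let $\varepsilon\in(0,1)$, and let $|\cdot|$ be the Euclidean norm of $\mathbb R^2$. Let $|\cdot|_0$ be the norm whose unit ball is the sum of the Euclidean unit disc and the segment $[-\varepsilon,\varepsilon]\times\{0\}$. Put
$$X_k=\big(\mathbb R^2,\ (|\cdot|_0^2+k^{-1}|\cdot|^2)^{1/2}\big),\qquad X=\Big(\bigoplus_{k\ge1}X_k\Big)_{\ell_2},\qquad E=\ell_2(X).$$

Each $X_k$ is strictly convex and $(1+\varepsilon)$-isomorphic to the Euclidean plane. Hence $E$ is $(1+\varepsilon)$-isomorphic to $\ell_2$, and it is locally uniformly convex by [13]. The function $|\cdot|_0^2$ has a Lipschitz gradient, so
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+C\|y\|^2$$
holds in every $X_k$ with one constant $C$, and therefore in $E$. Thus $E$ is $2$-uniformly smooth. Its duality mapping acts on each two-dimensional summand separately, so it is weakly sequentially continuous. However, the norms of the $X_k$ converge to $|\cdot|_0$, whose unit sphere contains a segment. Hence $X$ is not uniformly convex.

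Take the problem of Theorem 3.2 in $E$, with $\beta=1/2$, $\lambda_n=1/(n+2)$ and $x_0=0$. Its solution is $0$.

a) *The cyclic algorithm* [18, Algorithm 3.1] reads
$$x_{n+1}=\lambda_nu+(1-\lambda_n)U_3U_2U_1x_n.$$
Expanding the composition gives $U_3U_2U_1=\frac18I+\frac78T$ with $T$ nonexpansive. If $x$ is a fixed point of $T$, then $x$, $U_1x$, $U_2U_1x$ and $U_3U_2U_1x$ have equal norms. Strict convexity then gives $J_ix=x$ for $i=1,2,3$, so $x=0$. By Theorem 1.2, $x_n\to0$.

b) *The parallel algorithm*, with the same operators and parameters, satisfies by (3.6)
$$\|x_n\|\ge\frac{n}{6(n+1)}\quad\text{for all }n.$$
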